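\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\pagestyle{headings}

\title{Statistical Neurodynamics over extensive times: zero-temperature sequence recall with directed dilution or frozen synaptic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove that the order parameter equations of sequence processing networks remain exact at zero temperature for a number of steps proportional to the number $N$ of neurons. The network starts from a randomly corrupted pattern, and the solution of the equations is assumed to approach a stable fixed point. With directed dilution at connection probability $c<1$, the result covers $\theta N$ steps for any $\theta$ below the binary entropy of $c$. With arbitrarily weak frozen Gaussian synaptic noise, it covers every $\theta$ and every $c\in(0,1]$. This gives the sharp storage capacity for recall of the whole sequence, for $c\le0.95$ in the first case and for all $c$ in the second. At $c=1$ the capacity tends to $0.269$ as the synaptic noise vanishes. Within these times the retrieval orbit does not close: successive passes through the sequence differ in a positive fraction of the neurons.
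\end{abstract}

\section{Introduction}

A network with asymmetric Hebbian couplings can store a cycle of $P=\alpha N$ patterns and recall one pattern at each step \cite{Amari72,SK}. Two methods describe the recall. The Generating Functional Method predicts the capacity $\alpha_c\approx0.269$ at zero temperature \cite{DCS}. Statistical Neurodynamics \cite{AM} assumes that the crosstalk noise is Gaussian and reaches the same equations \cite{KO}. Theumann \cite{Theumann} and Zhang and Chen \cite{ZC} extended the two methods to finite dilution, which they represented by frozen synaptic noise as in \cite{Somp}. The extremely diluted limit goes back to Derrida, Gardner and Zippelius \cite{DGZ}. For recent extensions see \cite{AD,MSM}.

These calculations let $N\to\infty$ at a fixed time, so they describe a vanishing fraction of the sequence. One pass takes $\alpha N$ steps, which is also the lag of the correlations discarded in \cite{ZC}. Rigorous state evolution \cite{Bolt,BM} does not reach this scale. It extends to $N/\mathrm{polylog}\,N$ steps for certain iterations with Gaussian matrices \cite{LW}, and to much shorter times for general matrices \cite{Han}. Bounds over all nearby states, in the manner of Newman \cite{Newman}, do not give sharp capacities. Zero temperature adds a further difficulty. No noise is injected, and a small Hamming distance $d$ between two states grows to order $\sqrt d$ in one step \cite{VS}, so errors cannot be controlled along a trajectory.

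In this paper we prove the equations of \cite{ZC} at zero temperature for order $N$ steps, when the dilution is directed or some frozen synaptic noise is present, and when their solution approaches a stable fixed point. To our knowledge, the predicted capacity has not previously been proved for a complete deterministic recall.

The idea is to follow an observer who knows the patterns and sees every state, but does not know the random part of the synapses. Each step reveals at most one bit about the synapses of each neuron. We show that this leaves the next state uncertain, and that the uncertainty acts like thermal noise. The resulting forecasts obey a smooth map, which is stable even though the trajectory is not.

Section \ref{s2} defines the model, and Section \ref{s3} states the results. Section \ref{s4} shows that the crosstalk noise is Gaussian around the forecast, and Section \ref{s5} proves that the forecast is stable. Section \ref{s6} shows that the uncertainty persists and completes the proof. Section \ref{s7} concludes.

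\section{Model definition}\label{s2}

Let $P=\lfloor\alpha N\rfloor$ with $\alpha>0$. The patterns $\xi^\mu\in\{\pm1\}^N$ are independent and uniform, and are indexed modulo $P$. The couplings are
\begin{equation}
J_{ij}=\frac{c_{ij}}{c}H_{ij}+\frac{\gamma}{\sqrt N}g_{ij},\qquad
H_{ij}=\frac1N\sum_\mu\xi_i^{\mu+1}\xi_j^\mu .
\end{equation}
Here $c_{ij}\in\{0,1\}$ has mean $c$, the $g_{ij}$ are independent standard Gaussians, and the three arrays are independent. Dilution is \emph{directed} if all $c_{ij}$ are independent, and \emph{symmetric} if they are independent apart from $c_{ij}=c_{ji}$. The dynamics is deterministic:
\begin{equation}
h(t)=JS(t),\qquad S_i(t+1)=\sgn h_i(t),\qquad \sgn0=1 .
\end{equation}
The cue $S(0)$ is $\xi^0$ with each spin flipped independently with probability $(1-m_0)/2$, where $0\le m_0<1$. The overlap and the crosstalk noise are
\[
m(t)=\frac1N\sum_i\xi^t_iS_i(t),\qquad Z(t)=h(t)-m(t)\xi^{t+1}.
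\]
We consider times $t\le\theta N$ in either of two cases.
\begin{description}
\item[(A)] $\gamma=0$, the dilution is directed, $0<c<1$, and $\theta<\mathcal H(c)$, where $\mathcal H(c)=-c\log_2c-(1-c)\log_2(1-c)$.
\item[(B)] $\gamma>0$, the dilution is directed or symmetric, $0<c\le1$, and $\theta$ is arbitrary.
\end{description}
Write $J=H+\eta$ and $\Delta^2=\alpha(1-c)/c+\gamma^2>0$. We have $H=X^T\Pi X$, where $X_{\mu i}=\xi_i^\mu/\sqrt N$ and $\Pi$ is the cyclic shift.

For vectors of any length, put $\av{x,y}=N^{-1}\sum x_iy_i$, $\|x\|^2=\av{x,x}$ and $\av x=\av{x,1}$. The Euclidean norm is $|x|$. Scalar functions act on vectors entrywise. For matrices, $\|M\|$ is the operator norm, $\tr=N^{-1}\mathrm{Tr}$, $\|M\|_2^2=\tr MM^T$, and $\circ$ is the entrywise product. The letters $G,G'$ denote standard Gaussians, and $C,c'$ denote positive constants independent of $N$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-k})$ for every $k$.

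\section{Statistical Neurodynamics for the whole sequence}\label{s3}

Let $\phi(z)=\E\sgn(z+G)$. The order parameter equations of \cite{Theumann,ZC}, with $\gamma$ included, are
\begin{equation}\label{se}
\begin{gathered}
\rho_0=\alpha,\qquad \sigma_t^2=\Delta^2+\rho_t,\qquad U_t=\phi'(m_t/\sigma_t)/\sigma_t,\\
m_{t+1}=\phi(m_t/\sigma_t),\qquad \rho_{t+1}=\alpha+U_t^2\rho_t .
\end{gathered}
\end{equation}
A fixed point $(m_*,\rho_*)$ is \emph{stable} if the Jacobian there has spectral radius less than one. At every fixed point $U_*^2=1-\alpha/\rho_*<1$. Put
\[
\Psi(p)=\E\,\sgn(m_*/\sigma_*+G)\sgn(m_*/\sigma_*+G'),\qquad \E GG'=p .
\]
This is an increasing function on $[-1,1]$. By the Hermite expansion, it is a power series whose coefficients are nonnegative and sum to one. Also $1-\Psi(p)\ge c'\sqrt{1-p}$. Hence it has a unique fixed point $q_*\in[0,1)$, and
\begin{equation}\label{psi}
\Psi'(q_*)<1,\qquad \Psi(p)>p\ \text{ on }(-1,q_*),\qquad \Psi(p)<p\ \text{ on }(q_*,1).
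\end{equation}

\begin{theorem}\label{main}
Assume (A) or (B), and suppose that the solution of (\ref{se}) from $m_0\in[0,1)$ converges to a stable fixed point. Let $\ep>0$, and let $\varphi$ be bounded and Lipschitz. Then w.o.p., for all $0\le t\le\theta N$,
\begin{equation}\label{res1}
|m(t)-m_t|\le\ep,\qquad |\av{\varphi(Z(t))}-\E\varphi(\sigma_tG)|\le\ep .
\end{equation}
Moreover, there is $t_0$ independent of $N$ such that w.o.p.
\begin{equation}\label{res2}
|\av{S(t),S(t')}-q_*|\le\ep\quad\text{whenever }t_0\le t<t'\le\theta N\text{ and }t'\equiv t \bmod P .
\end{equation}
\end{theorem}

With $U(z)=z\phi'(z)/\phi(z)$, define
\begin{equation}\label{cap}
\alpha_c(c,\gamma)=\sup_{z>0}\ \frac{\phi(z)^2/z^2-\gamma^2}{(1-c)/c+1/(1-U(z)^2)} .
\end{equation}
The number $\alpha_c(1,0)\approx0.269$ is the capacity predicted in \cite{DCS}.

\begin{corollary}\label{cor}
Consider case (B), or case (A) with $c\le0.95$.
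\begin{enumerate}
\item If $\alpha<\alpha_c$, then (\ref{se}) has a stable fixed point with $m_*>0$. For $m_0\in[m_*,1)$ and $\ep>0$, w.o.p.\ $m(t)\ge m_*-\ep$ for all $t\le P$. In case (B) this holds for any fixed number of passes.
\item If $\alpha>\alpha_c$, then for every $m_0\in[0,1)$ and $\ep>0$ there is $t_0$ independent of $N$ such that w.o.p.\ $|m(t)|\le\ep$ for $t_0\le t\le\theta N$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $U^2\rho=\frac2\pi e^{-m^2/\sigma^2}\rho/\sigma^2$, the recursion is monotone in $(m,-\rho)$ for $m\ge0$. The orbit of $(1,\alpha)$ decreases to the largest fixed point. The orbit of $(0,\alpha+1)$ increases to the unique fixed point with $m=0$. The latter is stable, with eigenvalues $U$ and $U^2\Delta^2/\sigma^2$. Fixed points with $z=m/\sigma>0$ are the roots of
\[
\Lambda(z):=(\sigma(z)^2-\Delta^2)(1-U(z)^2)=\alpha,\qquad \sigma(z)=\phi(z)/z .
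\]
There are none if $\alpha>\alpha_c$, which gives part 2.

Let $\alpha<\alpha_c$, so that $\max\Lambda>\alpha$. Put $V=1/U=\sum_{n\ge0}z^{2n}/(2n+1)!!$ and $\Omega=z^2/(V-1)$. Where $\Lambda>0$, the equation $\Lambda'=0$ reads
\[
\frac{\Omega V-1}{V^2-1}=\frac{\sigma^2}{\sigma^2-\Delta^2}.
\]
The right side increases with $z$. The left side strictly decreases, because $V$ increases, $\Omega$ decreases, and $\Omega(V^2+1)>2V$. This last inequality is immediate for $z^2\ge2$, and for $z^2\le2$ it follows from $V-1\le5z^2/9$. Thus $\Lambda'<0$ at the largest root.

In the variables $(m,-\rho)$ the Jacobian $D$ at this root is nonnegative. It satisfies $D_{11}=U<1$ and $\det(I-D)=(1-U)\Lambda'/(\sigma^2)'>0$, so the fixed point is stable. Monotonicity gives $m_t\ge m_*$ and convergence whenever $m_0\ge m_*$. Finally, $\alpha_c(c,0)\le\min\{2c/\pi,\alpha_c(1,0)\}<\mathcal H(c)$ for $c\le0.95$. So $\theta$ can be taken larger than $\alpha$ in case (A). \qed
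\end{proof}

\section{Crosstalk noise around a forecast}\label{s4}

We use McDiarmid's inequality \cite{McD} in the following form. If two sets in a product of $n$ probability spaces are at Hamming distance at least $k$, then the product of their probabilities is at most $e^{-k^2/n}$. It has this consequence.
\begin{description}
\item[(C)] Let a bounded function of $N$ independent variables vary by at most $C\sqrt\delta$ between any two points of a set $\cG$ that differ in $\delta N$ variables. If $\cG$ has probability $1-o(1)$, then on $\cG$ the function is within $\ep$ of its mean, except with probability $e^{-c'N}$.
\end{description}

\subsection{Products of the coupling matrix}

A \emph{word of length $k$} is a matrix $W_k=D_kJD_{k-1}\cdots JD_0$, where the $D_l$ are bounded diagonal matrices. They may depend on $J$ in any way.

\begin{lemma}\label{words}
W.o.p.\ $\|X\|,\|J\|\le C$, all $|H_{ij}|$ and $|g_{ij}|/\sqrt N$ are at most $\log N/\sqrt N$, and
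\begin{equation}\label{prof}
\|H\circ H-PN^{-2}\mathbf 1\mathbf 1^T\|+\|H\circ H^T\|\le N^{-1/5}.
\end{equation}
W.o.p.\ the following also hold, uniformly over words of bounded length. If $k\ne l$, then $\tr W_kW_l'^T=o(1)$. The numbers $\beta_k=\tr W_kW_k'^T$ satisfy
\begin{equation}\label{trace}
\beta_{k+1}=\tr(D_{k+1}D'_{k+1})(\Delta^2\beta_k+\varrho_k)+o(1),
\end{equation}
where $\varrho_{-1}=0$ and $\varrho_k=\alpha\beta_k+(\tr D_k)(\tr D'_k)\varrho_{k-1}$.
\end{lemma}

\begin{proof}
The bounds on $X$ and on the entries are standard. A matrix with independent centered entries bounded by $K$, whose row and column variance sums are at most $s^2$, has norm at most $Cs+u$ except with probability $2Ne^{-u^2/CK^2}$ \cite{BvH}. Given the patterns, apply this to the two triangular parts of the dilution noise. This bounds $\|J\|$.

Let $M$ be either matrix in (\ref{prof}). Its entries are $O(1/N)$ in $L^4$. For distinct $i,j,k$, the average of $M_{ij}M_{kj}$ over $\xi_j$ is $O(N^{-3})$ in $L^2$. Hence $\E\,\mathrm{Tr}(MM^T)^2=O(1/N)$. This trace is a polynomial of bounded degree in independent signs, so hypercontractivity gives (\ref{prof}).

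Now fix the diagonal matrices. Given the patterns, interpolate between $\eta$ and a matrix with independent $N(0,\Delta^2/N)$ entries. Second derivatives of a normalized trace in $\eta_{ij},\eta_{ji}$ are sums of terms $A_{ii}B_{jj}/N$ and $A_{ij}B_{ij}/N$ with $\|A\|,\|B\|=O(1)$. By (\ref{prof}) they contribute $o(1)$. Third derivatives are $O(1/N)$ and contribute $N^{-1/2+o(1)}$. The same third order bound allows us to make $X$ Gaussian.

Wick's formula now expresses the limiting mean as a sum over noncrossing partitions of the letters \cite{MS}. A pair $\eta,\eta^T$ has weight $\Delta^2$. A block with $a$ letters $H$ and $a'$ letters $H^T$ has weight $N^{-1}\mathrm{Tr}\,\Pi^{a-a'}\to\alpha\mathbf 1_{a=a'}$. Each block must therefore take equally many letters from the two words. So the lengths agree and the blocks are nested. Summing over the outermost block gives (\ref{trace}).

It remains to obtain uniformity. Two disorders that satisfy the norm and entry bounds and differ in $k$ variables have $\|J-J'\|_2\le C\sqrt k\log N/N$. McDiarmid's inequality with $k=N^{8/5}$ shows that, on these bounds, each trace is within $o(1)$ of its mean except with probability $e^{-c'N^{6/5}}$. By multilinearity it suffices to consider the $2^{O(N)}$ choices of diagonals with entries $\pm1$. \qed
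\end{proof}

Let $\cG$ be the set of matrices $J$ with these norm, entry and trace bounds. Since the outer diagonals are arbitrary, the following hold on $\cG$, with errors measured in $\|\cdot\|$:
\begin{equation}\label{diag}
\begin{gathered}
\mathrm{diag}(W_kW_l'^T)=o(1)\quad(k\ne l),\\
\mathrm{diag}(JW_kW_k'^TJ^T)=(\Delta^2\beta_k+\varrho_k)\mathbf 1+o(1).
\end{gathered}
\end{equation}
Words of positive length are also \emph{flat}, meaning that $\sum_{ij}|W_{ij}|^3=o(N)$. To see this, take $W'=WE$ with $E$ a diagonal matrix of random signs. Then $\beta_0=o(1)$ in probability, so $N^{-1}\sum W_{ij}^4=\E\|\mathrm{diag}(WEW^T)\|^2=o(1)$.

\subsection{Smooth networks}

A \emph{circuit} is an iteration $a_0=z$, $a_{k+1,j}=F_{k,j}((Ja_k)_j)$ of bounded depth, with bounded input. The $F_{k,j}$ are nonrandom and have uniformly bounded derivatives of orders zero to three. In the next lemma each $a_{k,j}$ may have two components, on which $J$ acts separately. The lemma says that it does not matter if a spin is correlated with its own row $J_i$.

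\begin{lemma}\label{cavity}
Let the pairs $(J_i,z_i)$ be independent over $i$, with $J\in\cG$ except with probability $N^{-2}$. Let $(J',z')$ be an independent copy. Then $\E\av{a_n(J,z)}=\E\av{a_n(J,z')}+o(1)$.
\end{lemma}

\begin{proof}
Replace each $z_i$ by $z_i'$ independently with probability $\tau$, and let $I$ be the set of sites not replaced. Starting from this input, define matrices $\mathsf D_k,\mathsf E_k,\mathsf M_k$ whose columns vanish outside $I$. For $i\in I$, column $i$ of $\mathsf D_k$ is the change of $a_k$ when $z_i$ becomes $z_i'$. Column $i$ of $\mathsf E_k$ is the change when $J_i$ becomes $J_i'$. Column $i$ of $\mathsf M_k$ is the mixed second difference. Exchanging $(J_i,z_i)$ with $(J_i',z_i')$ gives
\begin{equation}\label{dtau}
\frac{d}{d\tau}\E\av{a_n}=\frac{\E\av{\mathsf D_n\mathbf 1_I}}{1-\tau}
=-\frac{\E\av{\mathsf M_n\mathbf 1_I}}{2(1-\tau)} .
\end{equation}
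The event $J\notin\cG$ contributes $O(1/N)$, so assume $J\in\cG$. We write the scalar case; two components only produce finite sums of the same terms.

Put $p=J\mathsf D_k$, $q=J\mathsf E_k$ and $r=J\mathsf M_k$. Let $F',F''$ be the diagonal matrices of derivatives at the unchanged configuration. Entrywise, $\mathsf D_{k+1}=F'p+O(p\circ p)$. If $\|p\|\le C$, the remainder has bounded absolute row and column sums, and hence bounded norm. If $p$ is also flat, the remainder is $o(1)$ in $\|\cdot\|_2$. By induction, $\mathsf D_k$ has bounded norm and is within $o(1)$ in $\|\cdot\|_2$ of a word of length $k$. The matrices $\mathsf E_k$ obey the same recursion, with $\mathsf E_0=0$ and a bounded diagonal matrix added at each step. So $\mathsf E_k$ is close in the same sense to a sum of words of length \emph{less than} $k$.

Taylor's formula gives
\[
\mathsf M_{k+1}=F'r+F''(p\circ q)+\mathsf R .
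\]
Off the diagonal, $|\mathsf R|\le C(|r|(|p|+|q|+|r|)+|p|^3+|q|^3)$ entrywise. On the diagonal, $|\mathsf R_{ii}|\le C(|r_{ii}|+|p_{ii}|+\min\{1,|\tilde p_i|\})$, where $\tilde p_i$ is the analogue of $p_{ii}$ after row $i$ has been changed. By (\ref{diag}) the average of $|p_{ii}|$ is $o(1)$, and by exchangeability $|\tilde p_i|$ has the same law as $|p_{ii}|$.

We claim that $\|\mathsf M_k\|\le C$, and that $\|\mathsf M_k\|_2+\|\mathsf M_k\mathbf 1\|\to0$ in probability. Suppose this holds for $k$. Then $\mathsf R$ has bounded absolute row and column sums, and its total absolute sum is $o(N)$. So $\mathsf R$ has the three properties. The matrix $p\circ q$ has bounded norm and is small in $\|\cdot\|_2$ by flatness. Finally, $(p\circ q)\mathbf 1=\mathrm{diag}(pq^T)=o(1)$ because the lengths differ. This proves the claim.

Thus (\ref{dtau}) tends to zero. Its middle expression is bounded by $C(1-\tau)^{-1/2}$, so we may integrate over $\tau$. \qed
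\end{proof}

\begin{lemma}\label{clt}
Fix $J\in\cG$ and a scalar circuit whose input has independent coordinates. Put $d_k=\av{\mathrm{Var}\,a_k}$, $\mathcal R_0=\alpha d_0$ and $\mathcal R_{k+1}=\alpha d_{k+1}+(\E\av{F_k'(Ja_k)})^2\mathcal R_k$. For bounded Lipschitz $\varphi$,
\[
\big\|\E\varphi(Ja_k)-\E\varphi\big(J\E a_k+(\Delta^2d_k+\mathcal R_k)^{1/2}G\big)\big\|=o(1),
\]
uniformly in $J$ and in the law of the input.
\end{lemma}

\begin{proof}
We use Chatterjee's covariance identity \cite{Chat}. Let $z^\tau$ be the partly replaced input above, and let $\nabla_i$ be the change on replacing $z_i$ by $z_i'$. Differentiating $\E A(z)B(z^\tau)$ gives
\begin{equation}\label{cov}
\mathrm{Cov}(A,B)=\frac12\int_0^1\frac{d\tau}{1-\tau}\,\E\sum_{i\in I}\nabla_iA(z)\nabla_iB(z^\tau).
\end{equation}
Let $h=Ja_k$, $B=h_j$ and $A=\psi(h_j-\E h_j)$, where $\psi(x)=e^{\mathrm i sx}$. Denote the difference matrices at $z$ and $z^\tau$ by $\mathsf D_k$ and $\mathsf D_k^\tau$. By flatness, the sum in (\ref{cov}) equals $\psi'\cdot(J\mathsf D_k\mathsf D_k^{\tau T}J^T)_{jj}$, up to an error that is $o(1)$ on average over $j$. The average absolute value of each of these terms is at most $C|I|/N$, which controls $\tau$ near one.

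By (\ref{diag}) the diagonal entry may be replaced by $\Delta^2\beta_k+\varrho_k$, where $\beta_k=\tr\mathsf D_k\mathsf D_k^{\tau T}$. By (\ref{trace}) this is, up to $o(1)$, a polynomial in empirical averages that concentrate by (C). Applying (\ref{cov}) to $A=B=a_{k,j}$ shows that $\beta_k$ integrates to $d_k$. Therefore $\varrho_k$ integrates to $\mathcal R_k+o(1)$. On average over $j$, the characteristic function $\chi_j$ of $h_j-\E h_j$ thus satisfies $|\chi_j'(s)+s(\Delta^2d_k+\mathcal R_k)\chi_j(s)|=o(1)$, locally uniformly in $s$. The lemma follows. \qed
\end{proof}

\subsection{The forecast}

For $x\in[-1,1]^N$ and $b\in[0,1]$, put $f=Jx$ and
\begin{equation}\label{fc}
\begin{gathered}
v=1-\|x\|^2,\qquad R=\alpha v+b,\qquad \Sigma=\Delta^2v+R,\\
U=\av{\phi'(f/\sqrt\Sigma)}/\sqrt\Sigma,\qquad x^+=\phi(f/\sqrt\Sigma),\qquad b^+=U^2R .
\end{gathered}
\end{equation}
Note that $b^+\le2/\pi$. An orbit of this map is called a \emph{forecast}. It is a Hebbian version of the mean field equations of M\'ezard and Sakellariou \cite{MeS}. If $\|J\|\le C$ and $v\ge\kappa>0$, the map is Lipschitz and $v^+$ is bounded below, with constants depending on $\kappa$ but not on $N$.

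Write $\varphi[x]=\E\varphi(f+\sqrt\Sigma G)$, so that $\sgn[x]=x^+$. A \emph{test function} is a bounded Lipschitz function or a step function with finitely many jumps.

\begin{proposition}\label{gauss}
Fix $t$ and $\kappa,\ep>0$. Let $(J,z)$ be as in Lemma \ref{cavity}, with $z\in[-1,1]^N$ and $y=\E z$.
\begin{description}
\item[(a)] Let $J$ be nonrandom, and let $1-\|z\|^2\ge\kappa$ surely. The forecasts $x_t$ from $(y,b)$ and $x_t'$ from $(z,b)$ satisfy $\|\E x_t'-x_t\|+\E|U_t'-U_t|=o(1)$.
\item[(b)] Let $z\in\{\pm1\}^N$ and $1-\|y\|^2\ge\kappa$. Run the network from $z$ and the forecast $x_t$ from $(y,0)$. Let $w$ be a fixed bounded vector, or the value at time $t+1$ of a circuit started from a fixed vector at a time in $[0,t]$. For each test function $\varphi$,
\[
\mathbf{Prob}\big(J\in\cG,\ |\av{w,\varphi(h(t))-\varphi[x_t]}|>\ep\big)\le e^{-c'N}.
\]
\end{description}
Both estimates are uniform in the law of $(J,z)$ and in the fixed vectors.
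\end{proposition}

\begin{proof}
(a) By (C) the scalars of $x'$ may be replaced by their means, which turns $x'$ into a circuit. We claim that $\E x_k'=x_k$, $d_k=v_k-v_k'$ and $\mathcal R_k=R_k-R_k'$, up to $o(1)$. This holds for $k=0$. If it holds for $k$, Lemma \ref{clt} says that $f_k'$ is $f_k$ plus Gaussian noise of variance $\Sigma_k-\Sigma_k'$. Convolving the two Gaussians gives $\E x_{k+1}'=x_{k+1}+o(1)$ and $U_k'=U_k+o(1)$. The claim for $k+1$ follows.

(b) Use the circuit with $F_k=\phi(\cdot/\varsigma_k)$, and first give it the independent input $z'$. For each $J\in\cG$, Lemma \ref{clt} gives recursions for its means and variances. These are (\ref{fc}) with $\varsigma_k^2$ added to $\Sigma_k$ inside $U$ and $x^+$. As $\max\varsigma_k\to0$ they converge to the forecast, uniformly in $N$ and $J$. In particular the field variances are bounded below, so test functions may be approximated by smooth ones.

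The product $w\,\varphi(Ja_t)$ is one more layer of a circuit with two components. By Lemma \ref{cavity} its expected average is unchanged, up to $o(1)$, when $z'$ is replaced by $z$. Both this average and $\av{w,\varphi[x_t]}$ concentrate by (C). In the same way, only a fraction $O(\sqrt{\varsigma_k})$ of the fields $Ja_k$ have modulus below $\sqrt{\varsigma_k}$, except with exponentially small probability on $\cG$. Hence
\[
\|S(k+1)-a_{k+1}\|^2\le C\sqrt{\varsigma_k}+C\|S(k)-a_k\|^2/\varsigma_k .
\]
Choose $\varsigma_0\ll\varsigma_1\ll\dots\ll\varsigma_t\ll1$, independently of $N$. \qed
\end{proof}

We next show that two forecasts which predict the same field distribution soon have the same variances.

\begin{lemma}\label{merge}
Let $\|J\|\le C$. Suppose that two forecasts satisfy $v_0'\ge\kappa$ and, for $0\le t\le T$, both $v_t\ge\kappa$ and $\av{\varphi[x_t]-\varphi[x_t']}=o(1)$ for every test function. Then $|v_T-v_T'|+|R_T-R_T'|\le\ep_T+o(1)$, where $\ep_T\to0$ as $T\to\infty$ for fixed $\kappa$.
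\end{lemma}

\begin{proof}
Pass to a subsequence along which the scalars and the empirical laws of the fields converge. Consider one step, and let $\omega$ be the least of $v/v'$, $v'/v$, $R/R'$ and $R'/R$. Suppose $\Sigma'\le\Sigma$; the other case is symmetric. Dividing characteristic functions shows that the law of $f'$ is that of $f+\sqrt{\Sigma-\Sigma'}\,G$. Hence $U=U'$. Also $v^+-v'^+$ is the average over $a=f/\sqrt\Sigma$ of
\[
\mathrm{Cov}\big(\sgn(a+G),\sgn(a+G')\big),\qquad \E GG'=p=1-\Sigma'/\Sigma\le1-\omega .
\]
Enclosing a square in a disc gives $\phi(a)^2\le1-e^{-a^2}$. So the first Hermite component, $\phi'(a)^2$, is at most $2/\pi<2/3$ of the variance $1-\phi(a)^2$. It follows that $0\le v^+-v'^+\le(\frac23p+\frac13p^2)v^+$. Both ratios of $v^+$ and $v'^+$ are therefore at least $\omega+\omega(1-\omega)/3$.

Since $R^+=\alpha v^++U^2R\le\alpha+1$ and $\min\{v^+,v'^+\}\ge\omega\kappa$, we obtain $\omega^+\ge\omega+c'\kappa\omega^2(1-\omega)$. Initially $\omega\ge\alpha\kappa/(\alpha+1)$, and the lemma follows. \qed
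\end{proof}

\section{Stability of the forecast}\label{s5}

From now on we assume the hypotheses of Theorem \ref{main}. The \emph{reference} $r^s_t$, $t\ge s$, is the forecast started at time $s$ from $(m_*\xi^s,\rho_*-\alpha)$. The \emph{cue forecast} $x^0_t$ starts at time zero from $(m_0\xi^0,0)$. We call both kinds \emph{pattern forecasts}. Put $v_*=1-q_*$ and $R_*=v_*\rho_*$.

\begin{proposition}\label{stab}
There are $\ep_0,C,T_0>0$, $\lambda<1$ and a sequence $\delta_T\to0$ such that, for every fixed $n$, the following hold w.o.p.\ for all $s$.
\begin{description}
\item[(a)] Up to age $n$, the scalars of a pattern forecast are within $o(1)$ of nonrandom limits. For $w:\{\pm1\}\to\mathbb R$, a test function $\varphi$, a uniform sign $\xi$ and $t\le n$,
\[
\av{w(\xi^{t+1}),\varphi[x^0_t]}=\E\,w(\xi)\varphi(m_t\xi+\sigma_tG)+o(1).
\]
The same holds for a reference of age at most $n$, with $m_*,\sigma_*$ in place of $m_t,\sigma_t$. Any two pattern forecasts whose ages at time $t$ lie in $[T,n]$ satisfy $\|x_t-x_t'\|+|v_t-v_*|+|R_t-R_*|\le\delta_T$.
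\item[(b)] Let $T_0\le T\le n$. Every forecast with $\|x_0-r^s_{s+T}\|+|R_0-R_*|\le\ep_0$ satisfies
\[
\|x_k-r^s_{s+T+k}\|+|R_k-R_*|\le C\lambda^k,\qquad k\le n .
\]
\end{description}
\end{proposition}

In (b) the starting point may depend on all the couplings. We first work in a Gaussian model, then return to the actual couplings, and finally handle arbitrary starting points by random rounding. By a union bound we may fix $s$ and $T$.

\subsection{A Gaussian model}

Let $\cS$ be a set of at most $N^{1/3}$ pattern indices that contains the boundedly many times under consideration. Let $X_0$ be $X$ without the rows in $\cS$, and let $\Pi$ now be the cyclic shift of the remaining rows. For a vector $x$ put $u=X_0x$, $o=(\av{\xi^\mu,x})_{\mu\in\cS}$ and
\begin{equation}\label{split}
e=\sum_{\mu,\mu+1\in\cS}o_\mu\xi^{\mu+1},\qquad J^{\cS}x=e+X_0^T\Pi u+\eta x .
\end{equation}

We compare laws in the bounded Lipschitz metric. A \emph{pattern combination} is a sum $\sum_{\mu\in\cS}a_\mu\xi^\mu$ with $|a|\le C$. W.o.p., for every $\cS$, the joint empirical law of every two pattern combinations is within $o(1)$ of its expectation. This follows from Hoeffding's inequality and a union bound over $e^{o(N)}$ sets and net points. Fix patterns in $\cS$ with this property and with the norm bound of Lemma \ref{words}. In the \emph{Gaussian model}, $X_0$ and $\eta$ have independent centered Gaussian entries, with variances $1/N$ and $\Delta^2/N$.

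We use Gaussian conditioning as in \cite{Bolt,BM}. Computing forecasts requires the products $X_0x$, $X_0^T\Pi u$ and $\eta x$ for at most $L=O(n)$ vectors $x$ in turn. Orthonormalize the vectors $x$ to $\hat x_l$ and the vectors $\Pi u$ to $\hat u_l$, skipping dependent ones. Define the \emph{innovations} as follows:
\begin{itemize}
\item $\mathbf a_l$ is $X_0\hat x_l$, with its components along $\hat u_1,\dots,\hat u_{l-1}$ replaced by auxiliary Gaussians;
\item $\mathbf b_l$ is $X_0^T\hat u_l$, with its components along $\hat x_1,\dots,\hat x_l$ replaced in the same way;
\item $\mathbf c_l=\eta\hat x_l/\Delta$.
\end{itemize}
These are independent standard Gaussian vectors. The auxiliary variables are independent of the matrices, so assuming that they contribute $o(1)$ in norm costs at most a factor two in our probability bounds. Let $\mathsf A\hat x_l=\mathbf a_l$, $\mathsf B\hat u_l=\mathbf b_l$ and $\mathsf C\hat x_l=\mathbf c_l$. On the respective spans, up to $o(1)$,
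\begin{equation}\label{ABC}
X_0=\mathsf A+\mathsf B^*,\qquad X_0^T=\mathsf B+\mathsf A^*,\qquad \eta=\Delta\mathsf C .
\end{equation}

Call the innovations \emph{typical} if two conditions hold up to $o(1)$. First, the joint empirical law of the $\mathbf b_l,\mathbf c_l$ is standard Gaussian and independent of any two pattern combinations. Second, $\av{\mathbf a_l,\Pi^k\mathbf a_{l'}}=\alpha\mathbf 1_{l=l',\,k=0}$ for $|k|\le L$. At any fixed tolerance, typicality fails with exponentially small probability.

For typical innovations, pattern forecasts satisfy, up to $o(1)$,
\begin{equation}\label{ideal}
\mathsf A^*\Pi u=0,\qquad f=e+\mathsf B\Pi u+\Delta\mathsf Cx,\qquad u^+=\mathsf Ax^++U\Pi u .
\end{equation}
Indeed, $u=\mathsf Ax$ initially, and by induction $u$ is a bounded combination of the $\Pi^k\mathbf a_l$ with $k\ge0$. This gives the first identity, and (\ref{ABC}) gives the second. Gaussian integration by parts gives $\mathsf B^*x^+=U\Pi u$, and hence the third.

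Put $\rho=\|u\|^2+R$ and $\sigma^2=\Delta^2+\rho$. Regard $e$ as a combination of independent signs. Then (\ref{ideal}) implies
\begin{equation}\label{one}
o^+_\mu=\E\,\xi^\mu\phi(e/\sigma),\qquad U=\E\phi'(e/\sigma)/\sigma,\qquad \rho^+=\alpha+U^2\rho .
\end{equation}
For two forecasts, which may coincide, it also implies
\begin{equation}\label{two}
\begin{gathered}
\av{x^+,x'^+}=\E\,\sgn(e/\sigma+G)\sgn(e'/\sigma'+G'),\\
\E GG'=p:=(\Delta^2\av{x,x'}+\av{u,u'})/(\sigma\sigma'),\\
\av{u^+,u'^+}=\alpha\av{x^+,x'^+}+UU'\av{u,u'} .
\end{gathered}
\end{equation}

For pattern forecasts, (\ref{one}) reduces to the map in (\ref{se}). As the smaller age tends to infinity, (\ref{two}) makes $p$ asymptotically a convex combination of earlier values of $\Psi(p)$, with geometrically decreasing weights. Its upper and lower limits therefore satisfy $\overline p\le\Psi(\overline p)$ and $\underline p\ge\Psi(\underline p)$. If $x=x'$, then $p\ge0$ and $1-p^+\ge c'v^+\ge c''\sqrt{1-p}$. So $\overline p<1$, and $p\to q_*$ by (\ref{psi}). If $x\ne x'$, Cauchy--Schwarz confines the limits to $[-q_*,q_*]$, and again $p\to q_*$. Thus $\av{x,x'}\to q_*$ and $\av{u,u'}\to q_*\rho_*$. This proves (a) in the Gaussian model, with exponentially small failure probability at each fixed tolerance.

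\subsection{Contraction with a failure rate independent of the horizon}\label{contr}

Compute the reference first. Then compute a forecast $x'$ whose starting point is a function of the reference and of independent randomness. Write $r_k=r^s_{s+T+k}$. We show that there are $\ep_1,C,T_0>0$, $\lambda<1$ and $c_0\in(0,1)$, all \emph{independent of $n$}, with the following property. Except with probability $e^{-c_0N}$, if the innovations of the reference are typical and $\|x_0'-r_0\|+|R_0'-R_*|\le\ep_1$, then
\begin{equation}\label{decay}
\|x_k'-r_k\|+|U_k'-U_*|\le C\lambda^k,\qquad k\le n .
\end{equation}
A sufficiently small fixed tolerance for typicality, depending on $n$, is enough.

Fix a small $\delta>0$. Each of the next two facts fails with probability at most $e^{-c'\delta^2N}$ for large $N$, where $c'$ does not depend on $n$.

First, given typical reference innovations, the later innovations can be moved by a total squared norm at most $\delta^2$ so that the whole family becomes typical. This is Gaussian isoperimetry, applied to a set of probability at least $1/2$.

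Second, the actual innovations satisfy
\begin{equation}\label{mart}
\|\mathsf A^*y\|\le C\delta\|y\|\qquad\text{for }y\in\mathrm{span}\{\Pi^k\mathbf a_l:1\le k,l\le L\}.
\end{equation}
To prove this, note that if $y$ has a unit coefficient vector, then its coordinates spaced $L$ apart are independent standard Gaussians. A small ball estimate and a net show that the Gram matrix of the spanning vectors is bounded below by a constant depending on $L$, except with probability $e^{-N}$. Now fix the coefficients of $y$, and let $\mathbf a$ be a fixed unit combination of the $\mathbf a_l$. For $\mu>L$, the coordinate $y_\mu$ depends only on innovation coordinates before $\mu$. The exponential martingale gives $\sum_{\mu>L}(\mathbf a_\mu y_\mu-y_\mu^2/2)\le\delta^2N$, except with probability $e^{-\delta^2N}$. A net of polynomial size makes this uniform. The first $L$ coordinates of all the $\mathbf a_l$ have total square at most $\delta^2N$, except with probability $e^{-\delta^2N/3}$. Taking $\|y\|=\delta$ proves (\ref{mart}).

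Without the auxiliary Gaussians, every vector $\Pi u$ lies exactly in the span in (\ref{mart}), by induction on $l$. With them, the Gram bound shows that it lies there up to $o(1)$.

Let $o_*$ have entry $m_*$ at the current pattern and zero elsewhere. We measure the deviation by $d=d_1+d_2+d_3$, where
\begin{align*}
d_1&=|o'-o_*|+|\rho'-\rho_*|,\\
d_2&=\sum_{\text{both forecasts}}\big(\big|\|x\|^2-q_*\big|+\big|\|u\|^2-q_*\rho_*\big|\big),\\
d_3&=(\|x'-r\|^2+\|u'-u\|^2)^{1/2},\qquad u=X_0r .
\end{align*}
The reference satisfies (\ref{ideal}), also with the modified innovations. Apply (\ref{ABC}) and (\ref{mart}) to the differences $x'-r$ and $\Pi(u'-u)$. The modification changes $\mathsf A,\mathsf B,\mathsf C$ by at most $\delta$ in norm. Hence $x'$ satisfies the first two identities of (\ref{ideal}) with the modified innovations, up to $O(\delta d)+o(1)$. Integration by parts then gives the third. So (\ref{one}) and (\ref{two}) hold with the same error.

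The linearization of (\ref{one}) has two blocks. One is the Jacobian of (\ref{se}). The other is $U_*$ times a partial shift of the remaining overlaps. Both are contractions in suitable norms. The remainder is $O(d_1^2)$ uniformly in $\cS$, by the inequalities of Bessel and Khintchine.

For each forecast, the linearization of (\ref{two}) in $(\|x\|^2,\|u\|^2)$ is
\[
M=\begin{pmatrix}\chi\Delta^2&\ \chi\\ \alpha\chi\Delta^2&\ \alpha\chi+U_*^2\end{pmatrix},
\qquad \chi=\Psi'(q_*)/\sigma_*^2 .
\]
Here $\chi\Delta^2<1$ and $\det(I-M)=(1-U_*^2)(1-\Psi'(q_*))>0$. So $M$ has spectral radius less than one.

For $d_3$, replace $e,e',\Sigma,\Sigma'$ by their stationary values. If $q_*>0$, also rescale the Gaussian parts of the two fields to variance $q_*\sigma_*^2$. These changes cost $O(d_1+d_2)$ in norm. The inequality $\Psi(q_*)-\Psi(p)\le\Psi'(q_*)(q_*-p)$, valid for $|p|\le q_*$, and (\ref{ideal}) now give
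\begin{align*}
\|x'^+-r^+\|&\le\big(\chi\Delta^2\|x'-r\|^2+\chi\|u'-u\|^2\big)^{1/2}+E,\\
\|u'^+-u^+\|&\le\big(\alpha\|x'^+-r^+\|^2+U_*^2\|u'-u\|^2\big)^{1/2}+E,
\end{align*}
where $E=C(d_1+d_2+\delta d)+o(1)$. If $q_*=0$, then $m_*=0$ and $\chi=\phi'(0)^2/\sigma_*^2$, and the first line is just the Lipschitz bound for $\phi$. The squared differences are thus governed by the same matrix $M$. We weight them by its positive left eigenvector.

After passing to these equivalent norms, there is $\lambda_0<1$ such that
\[
d_j^+\le\lambda_0d_j+C\sum_{i<j}d_i+C(\delta+d)d+o(1),\qquad j=1,2,3 .
\]
A suitably weighted sum of the $d_j$ contracts when $\delta$ and $d$ are small. Initially $d\le C(\ep_1+\delta_T)$, since $\|X_0\|\le C$ except with probability $e^{-N}$. This proves (\ref{decay}). We take $\lambda>U_*^2$.

\subsection{Return to binary patterns and dilution}

We use a multiplicative form of Lindeberg's replacement method. Number the matrix products in the computation $l=1,\dots,3L$. Add independent noise of scale $\varsigma_l=(\log N)^{l-3L-1}$ to each coordinate of the $l$th answer. The noise is Gaussian for products with $X_0$ or $X_0^T$, and logistic for products with $\eta$. The list of answers is the \emph{transcript}. Call it \emph{light} if, whenever the $l$th product is $X_0^Ty$, we have $\sum_\mu y_\mu^4\le\varsigma_l^4N^2/\log N$.

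Restrict the actual disorder to the pattern bounds of Lemma \ref{words}, and condition on the patterns in $\cS$. We claim that on light transcripts, the density under $J^\cS$ is at most $e^{o(N)}$ times the density in the Gaussian model.

Fix a transcript. Its likelihood $\mathcal L$ given the matrices is a product of noise densities. The first three derivatives of $\log\mathcal L$ in the entries of $\eta$ are bounded by powers of $\log N$. Given the patterns, replacing an entry of $\eta$, or a symmetric pair, by Gaussians with the same covariance changes $\log\E\mathcal L$ by at most $N^{-3/2+o(1)}$. Next interpolate the covariance to that of the Gaussian model. The ratios $\partial_{ij}^2\mathcal L/\mathcal L$ and $\partial_{ij}\partial_{ji}\mathcal L/\mathcal L$, $i\ne j$, are sums of boundedly many products $A_iB_j$ with factors bounded by powers of $\log N$. By (\ref{prof}) the interpolation changes $\log\E\mathcal L$ by at most $N^{4/5+o(1)}$.

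Now $\eta$ is independent of $X_0$. As a function of one entry $(X_0)_{\mu j}=\zeta/\sqrt N$, the likelihood is proportional to $e^{A\zeta-B\zeta^2/2}$. The coefficient $B=B_{\mu j}$ is a sum of terms $x_j^2/(N\varsigma_l^2)$ and $y_\mu^2/(N\varsigma_l^2)$. Lightness gives $\max B_{\mu j}=o(1)$ and $\sum B_{\mu j}^2=o(N)$. Since $\log\cosh A\le A^2/2-c'\min\{A^2,A^4\}$, for small $B$ and all $A$ we have
\[
e^{-B/2}\cosh A\le e^{CB^2}(1+B)^{-1/2}e^{A^2/(2+2B)} .
\]
This bounds the average over a sign $\zeta$ by $e^{CB^2}$ times the average over a Gaussian $\zeta$. Replacing all entries proves the claim.

Next, consider two forecasts of bounded length for the actual $J$, with $v$ bounded below. At most $CN^{1/5}$ patterns have an overlap above $N^{-1/10}$ in modulus with one of their vectors. Add the times under consideration to these indices, and let $\cS$ be the neighborhood of radius $j$ of the resulting set. For some $1\le j\le N^{1/10}$, the squared overlaps at distances $j$ and $j+1$ sum to $O(N^{-1/10})$. For this choice, $|\cS|\le N^{1/3}$, and along both forecasts
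\[
\|Jx-J^\cS x\|=O(N^{-1/20}),\qquad \sum_\mu u_\mu^4=O(N^{9/5}).
\]
With probability $1-o(1)$ over the added noise, the input of the $l$th product is within $C\varsigma_{l-1}$ of its exact value. The noisy run is then light and reproduces the forecasts up to $o(1)$.

In the Gaussian model, the noisy and exact runs also agree to any fixed tolerance, except with probability $e^{-N}$. For the answers involving $\eta$ we need only agreement outside a small fraction of the sites, since they enter through bounded functions. There are $e^{o(N)}$ choices of $\cS$. The density bound therefore transfers (a) to the actual couplings.

It also transfers typicality of the reference, because this can be read from the transcript. If $m_*=0$, the reference is zero and there is nothing to check. If $m_*>0$, each $r_t^s$ overlaps only its own pattern, and $\mathsf A^*u=\alpha r$ in the limit. The Gram matrices of the vectors $r$ and $u$ therefore have invertible limits. We call the reference transcript typical if its Gram matrices are near these limits and the innovations computed from it are typical. This fails with exponentially small probability.

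\subsection{Arbitrary starting points}

Choose $\ep_2\ll\min\{\ep_1,v_*\}$ with $1/\ep_2$ an integer. Define $\mathrm{rd}(x)_i=\ep_2\lfloor x_i/\ep_2+\vartheta_i\rfloor$, where the $\vartheta_i$ are independent and uniform on $[0,1)$. Then $\E\,\mathrm{rd}(x)=x$. The vectors $\mathrm{rd}(x)$ and $\mathrm{rd}(r_0)$ differ at site $i$ with probability at most $|x_i-r_{0,i}|/\ep_2$. Choose $\ep_3$ so that a grid vector has at most $e^{c_0N/4}$ modifications in at most $\ep_3N$ sites. Finally choose $\ep_0\ll\ep_2\ep_3$. None of these constants depends on $n$.

In the Gaussian model, apply Section \ref{contr} to all these modifications of $\mathrm{rd}(r_0)$, and to all $b$ on a grid of mesh $1/N$. The total failure probability is at most $e^{-3c_0N/4+o(N)}$. Now consider the noisy computation that obtains the reference, rounds it, applies a prescribed modification in at most $\ep_3N/2$ sites, and continues from there. Except with probability $e^{-N}$, its starting point is one of those just considered.

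We transfer to the actual couplings and sum over the prescribed modifications and over $\cS$. Light transcripts with a typical reference that start within $\ep_1/2$ and violate (\ref{decay}), with a larger $C$, have total probability at most $e^{-c_0N/2+o(N)}$. An atypical reference needs only the sum over $\cS$.

If $(x,b)$ satisfies the hypothesis of (b), then with probability $1-o(1)$ over $\vartheta$, the vector $\mathrm{rd}(x)$ is one of the prescribed modifications. Hence, w.o.p.\ over the disorder, for every such $(x,b)$ the forecast $x'$ from $(\mathrm{rd}(x),b)$ satisfies (\ref{decay}) with probability at least $1/2$ over $\vartheta$. By (C) the bound also holds in mean, up to $o(1)$. Proposition \ref{gauss}(a) and Jensen's inequality then give (\ref{decay}) for the forecast from $(x,b)$ itself. The bound on $R_k$ follows from $R_{k+1}=\alpha v_{k+1}+U_k^2R_k$ and $\lambda>U_*^2$. This completes the proof of Proposition \ref{stab}. \qed

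\section{Frozen synapses as a source of noise}\label{s6}

Let $\cF_{-1}$ be generated by the patterns and, in case (B), by the $c_{ij}$. Let $\cF_t$ include also $S(0),\dots,S(t)$. The history imposes the conditions $\sgn(J_i\cdot S(k))=S_i(k+1)$ for $k<t$, and each of them involves only one row. So the rows are independent given $\cF_t$. Let $\pi_{t,i}$ be the conditional law of row $i$, which in case (A) includes its connections $c_{ij}$. Put
\[
y_t=\E[S(t)\mid\cF_{t-1}],\qquad \nu_{t,j}=1-y_{t,j}^2 ,
\]
and let $x^s_t$ be the forecast started at time $s$ from $(y_s,0)$. For $s=0$ this is the cue forecast.

W.o.p.\ $\mathbf{Prob}(J\notin\cG\mid\cF_{s-1})\le N^{-2}$ for all $s\le\theta N$. Proposition \ref{gauss}(b) therefore applies conditionally on $\cF_{s-1}$ whenever $\av{\nu_s}$ is bounded below. We must show that it stays bounded below. We enlarge $\theta$ slightly to leave room for a bounded number of further steps.

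\subsection{The history does not determine the synapses}

For two rows $a,a'$ and a unit vector $\ell\in\mathbb R^2$, define the weights
\begin{equation}\label{wt}
w_j=\min\{1,N(\ell_1a_j+\ell_2a_j')^2\}.
\end{equation}
Since the entries are $O(\log N/\sqrt N)$ w.o.p., a net of polynomial size always suffices for $\ell$.

\begin{lemma}\label{learn}
There is $w_0>0$ such that, for $t\le\theta N$ and two independent samples $a,a'$ from $\pi_{t,i}$, w.o.p.\ $\av w\ge w_0$ for every $\ell$.
\end{lemma}

\begin{proof}
We may take $t\ge0$, since $\pi_{-1,i}=\pi_{0,i}$. Fix $\cF_0$ and the other rows. The history up to time $t$ is then determined by the $t$ outputs of neuron $i$. It divides the values of row $i$ into at most $2^t$ cells, and $\pi_{t,i}$ is $\pi_{0,i}$ conditioned on the cell of the true row. Summing over the cells gives, for any set $B$ of pairs,
\begin{equation}\label{cells}
\mathbf{Prob}((a,a')\in B)\le2^t\sup_a\pi_{0,i}\{a':(a,a')\in B\}.
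\end{equation}

In case (B), assume by symmetry that $|\ell_2|\ge1/\sqrt2$. Given $a$, under $\pi_{0,i}$ the events $w_j\le\omega$ are independent, and each has probability at most $C\sqrt\omega/\gamma$. So $\av w<\omega/2$ has probability at most $2^N(C\sqrt\omega/\gamma)^{N/2}$. For small $\omega$ this is exponentially smaller than $2^{-\theta N}$.

In case (A), both rows have $cN+o(N)$ connections w.o.p. The connection vectors of this size within Hamming distance $3\omega N$ of a given one have total probability at most $2^{N(\mathcal H(3\omega)-\mathcal H(c)+o(1))}$. Choose $\omega$ with $\theta+\mathcal H(3\omega)<\mathcal H(c)$. By (\ref{cells}), w.o.p.\ each row has at least $\omega N$ connections that the other lacks. Given $\xi_i$, the variables $\sqrt NH_{ij}$, $j\ne i$, are independent and asymptotically $N(0,\alpha)$. So w.o.p.\ all but $\omega N/2$ of them are bounded away from zero. One of $|\ell_1|,|\ell_2|$ is at least $1/\sqrt2$, and the lemma follows. \qed
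\end{proof}

\subsection{The uncertainty renews itself}

Given $\kappa>0$, call time $t$ \emph{fresh} if $\av{\nu_t}\ge\kappa$ and, for every $i$, the pairs $(a,a')$ with $\min_\ell\av{w,\nu_t}<\kappa$ have measure at most $1/N$ under $\pi_{t-1,i}^{\otimes2}$. This event belongs to $\cF_{t-1}$. Time zero is fresh w.o.p.\ if $\kappa\le(1-m_0^2)w_0$.

\begin{lemma}\label{fresh}
Let $\underline v>0$, and let $\kappa$ be small enough in terms of $\underline v$ and $w_0$. For every fixed $n$, w.o.p.\ the following holds for all $s\le t\le\min\{s+n,\theta N\}$. If $s$ and $t$ are fresh and $v^s_t\ge\underline v$, then $t+1$ is fresh.
\end{lemma}

\begin{proof}
Let $w\in[0,1]^N$ be fixed given $\cF_{s-1}$, with $\av w\ge w_0$. For all but $w_0N/2$ sites we have $|(Jx^s_t)_j|\le C/\sqrt{w_0}$. Proposition \ref{gauss}(b) therefore shows that w.o.p., under the stated conditions,
\begin{equation}\label{dens}
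\av{w,\mathbf 1_{|h(t)|\le\sqrt\kappa/2}}\ge c_1\sqrt\kappa ,
\end{equation}
where $c_1>0$ does not depend on $\kappa$ or $n$.

Draw a new row $J_i'$ from $\pi_{t,i}$ for each $i$, and put $h=JS(t)$ and $h'=J'S(t)$. Given $\cF_t$, the signs of $h_i$ and $h_i'$ differ with probability $\nu_{t+1,i}/2$. Given $\cF_{t-1}$, the triples $(J_i,J_i',S_i(t))$ are independent over $i$, because $\pi_{t,i}$ depends on $S(t)$ only through $S_i(t)$.

A set of pairs of measure $1/N$ under $\pi_{t-1,i}^{\otimes2}$ contains $(J_i,J_i')$ with probability at most $\sum_\pm\min\{p_\pm,1/(Np_\pm)\}\le2/\sqrt N$. Here $p_\pm$ are the probabilities of the two values of $S_i(t)$. Now condition on $\cF_{t-1}$ and on the $i$th triple. The pair $(h_i,h_i')$ is a sum of independent terms of size $o(1)$. Since $t$ is fresh, its covariance matrix is at least $(\kappa-o(1))I$, except for triples of probability $o(1)$. By the central limit theorem we may treat it as $(\tilde h,\tilde h')+\sqrt\kappa(G,G')$, where $G,G'$ are independent of each other and of $(\tilde h,\tilde h')$.

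Let $Q$ be the Gaussian tail function, and put $z=|\tilde h|/\sqrt\kappa$. Given $(\tilde h,\tilde h')$, the two fields have opposite signs and moduli at least $\sqrt\kappa/2$ with probability at least $Q(1/2)Q(z+1/2)$. The probability that $|h_i|\le\sqrt\kappa$ is at most $Q(z-1)$. Moreover $Q(z+1/2)\ge c'Q(z-1)^{3/2}$ for all $z\ge0$.

Choose a Lipschitz function $0\le\psi\le\mathbf 1_{hh'<0}$ that equals one when the signs are opposite and both moduli are at least $\sqrt\kappa/2$. Jensen's inequality gives, with an absolute constant $c'$,
\[
\E[\av{w,\psi(h,h')}\mid\cF_{t-1}]\ge c'\,\E[\av{w,\mathbf 1_{|h|\le\sqrt\kappa}}\mid\cF_{t-1}]^{3/2}-o(1).
\]
By (C), the average on the left concentrates given $\cF_{t-1}$. So does the weighted average of a Lipschitz function lying between the indicator on the right and the one in (\ref{dens}). Taking the conditional mean of the left average given $\cF_t$, we conclude that w.o.p., under the stated conditions,
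\begin{equation}\label{gain}
\av{w,\nu_{t+1}}\ge c'c_1^{3/2}\kappa^{3/4}-o(1)\ge2\kappa ,
\end{equation}
provided $\kappa$ is small.

Apply (\ref{gain}) to $w=1$, and to the weights (\ref{wt}) of two auxiliary samples from $\pi_{s-1,i}$. Lemma \ref{learn} allows this. By Fubini's theorem and Markov's inequality, for any fixed $k$, w.o.p.\ the pairs with $\min_\ell\av{w,\nu_{t+1}}<\kappa$ have measure at most $N^{-2k-1}$ under $\pi_{s-1,i}^{\otimes2}$. Passing from $\pi_{s-1,i}$ to $\pi_{t,i}$ selects one of at most $2^{n+1}$ cells. Hence $\pi_{t,i}\le N^k\pi_{s-1,i}$, except with probability $2^{n+1}N^{-k}$. Since $k$ is arbitrary, a union bound over $i,s,t$ finishes the proof. \qed
\end{proof}

\subsection{Proof of Theorem \ref{main}}

There is $\underline v>0$, independent of $n$, such that $v\ge\underline v$ for $n$ steps along the cue forecast and along every forecast in Proposition \ref{stab}(b). At large ages this follows from that proposition. At bounded ages it follows from the lower bound on $v^+$ noted after (\ref{fc}). Choose $\kappa\le\min\{\underline v,(1-m_0^2)w_0\}$ as in Lemma \ref{fresh}. Then choose $T$ large and put $n=4T$. W.o.p.\ the conclusions of Propositions \ref{gauss}(b) and \ref{stab} and of Lemma \ref{fresh} hold at all the times used below. We argue on this event.

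Call $s$ \emph{good} if all times up to $s+T$ are fresh and
\[
\|x^s_{s+T}-r^s_{s+T}\|+|R^s_{s+T}-R_*|\le\ep_0 .
\]
Time zero is good, by Proposition \ref{stab}(a) and Lemma \ref{fresh}. Suppose that $s$ is good, and put $s'=s+T$ and $t=s+2T$. By Proposition \ref{stab}(b), the forecast $x^s$ has $v\ge\underline v$ on $[s',s+3T]$. By Lemma \ref{fresh}, all times up to $t$ are fresh.

On $[s',t]$, Proposition \ref{gauss}(b) shows that $x^s$ and $x^{s'}$ both predict the empirical law of the actual fields. Lemma \ref{merge} therefore gives
\[
|v^s_t-v^{s'}_t|+|R^s_t-R^{s'}_t|\le\ep_T+o(1).
\]
Let $r=r^{s'}_t$. After its scalars are replaced by their limits, $r$ is the output of a circuit started at time $s'$ from a vector known in $\cF_{-1}$. It is thus an admissible weight in Proposition \ref{gauss}(b) for both $s$ and $s'$. Both $\av{r,x^s_t}$ and $\av{r,x^{s'}_t}$ equal $\av{r,S(t)}+o(1)$, and so
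\begin{align*}
\|x^{s'}_t-r\|^2&=\|x^s_t-r\|^2+v^s_t-v^{s'}_t+o(1)\\
&\le(C\lambda^T+\delta_T)^2+\ep_T+o(1).
\end{align*}
Also $|R^{s'}_t-R_*|\le C\lambda^T+\ep_T+o(1)$. For large $T$, time $s'$ is good. By induction, every multiple of $T$ up to $\theta N$ is good. The errors do not accumulate, since each step restores the same bound $\ep_0$.

Any $t\in[2T,\theta N]$ lies in $[s+2T,s+3T]$ for a good $s$. There the forecast $x^s_t$ and its scalars are within $C\lambda^T+\delta_T$ of those of $r^s_t$. Apply Propositions \ref{gauss}(b) and \ref{stab}(a) with weights that depend on $\xi^{t+1}$. They show that the empirical law of $(\xi^{t+1},h(t))$ is close to that of $(\xi,m_*\xi+\sigma_*G)$ on each test function. The error tends to zero as $T\to\infty$, uniformly in $t$. For $t\le2T$ the cue forecast gives the law of $(\xi,m_t\xi+\sigma_tG)$, up to $o(1)$. Since $(m_t,\sigma_t)\to(m_*,\sigma_*)$ and $T$ is arbitrary, (\ref{res1}) follows.

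For (\ref{res2}), let $2T\le t<t'$ with $t'\equiv t\bmod P$. Take good $s,s'$ such that $t-s$ and $t'-s'$ lie in $[2T,3T]$. The references are periodic, so $r:=r^{t-T}_t=r^{t'-T}_{t'}$. Both $x^s_t$ and $x^{s'}_{t'}$ are within $C\lambda^T+\delta_T$ of $r$. The vector $S(t)$ is known in $\cF_{s'-1}$. Two applications of Proposition \ref{gauss}(b) give
\[
\av{S(t),S(t')}\approx\av{S(t),x^{s'}_{t'}}\approx\av{S(t),r}\approx\av{x^s_t,r}\approx\|r\|^2\approx q_* ,
\]
where each error is $O(\lambda^T+\delta_T)+o(1)$. \qed

\section{Conclusion and discussion}\label{s7}

Under (A) or (B), and in the basin of a stable fixed point, the Gaussian assumption of Statistical Neurodynamics is correct at every one of $\theta N$ deterministic steps. Formula (\ref{cap}) is the threshold for recall of the whole sequence in the cases of Corollary \ref{cor}. The correlations at lags $P,2P,\dots$ do not alter the order parameter equations. Their value is $q_*$, which corresponds to the persistent correlation of \cite{DCS}. Since $q_*<1$, two passes differ in a fraction $(1-q_*)/2$ of the neurons. On this time scale the retrieval state is a limit cycle only macroscopically.

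The two classical capacities appear as limits, taken after $N\to\infty$. For full connectivity, $\alpha_c(1,\gamma)\to\alpha_c(1,0)\approx0.269$ as $\gamma\to0$. For strong dilution, $\alpha_c(c,0)/c\to2/\pi$ as $c\to0$, which is the value of \cite{DGZ}.

The proof does not cover symmetric dilution or full connectivity with $\gamma$ exactly zero. In those cases the rows have no independent randomness left once the patterns are known. It also gives no information on times much longer than $N$.

\begin{thebibliography}{99}
\bibitem{Amari72} Amari, S.: Learning patterns and pattern sequences by self-organizing nets of threshold elements. IEEE Trans. Comput. C-21 (1972) 1197
\bibitem{SK} Sompolinsky, H., Kanter, I.: Temporal association in asymmetric neural networks. Phys. Rev. Lett. 57 (1986) 2861
\bibitem{DCS} D\"uring, A., Coolen, A.C.C., Sherrington, D.: Phase diagram and storage capacity of sequence processing neural networks. J. Phys. A 31 (1998) 8607
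\bibitem{AM} Amari, S., Maginu, K.: Statistical neurodynamics of associative memory. Neural Networks 1 (1988) 63
\bibitem{KO} Kawamura, M., Okada, M.: Transient dynamics for sequence processing neural networks. J. Phys. A 35 (2002) 253
\bibitem{Theumann} Theumann, W.K.: Mean-field dynamics of sequence processing neural networks with finite connectivity. Physica A 328 (2003) 1
\bibitem{ZC} Zhang, P., Chen, Y.: Statistical neurodynamics for sequence processing neural networks with finite dilution. Lect. Notes Comput. Sci. 4491 (2007)
\bibitem{Somp} Sompolinsky, H.: Neural networks with nonlinear synapses and a static noise. Phys. Rev. A 34 (1986) 2571
\bibitem{DGZ} Derrida, B., Gardner, E., Zippelius, A.: An exactly solvable asymmetric neural network model. Europhys. Lett. 4 (1987) 167
\bibitem{AD} Aguilera, M., De Martino, D.: Storing infinite dynamical attractors in nonreciprocal associative neural networks. arXiv:2609.07341
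\bibitem{MSM} Mishima, M., Sakata, A., Mimura, K.: Sequential retrieval in dense associative memory: asymptotic dynamics and storage capacity. arXiv:2609.13987
\bibitem{Bolt} Bolthausen, E.: An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. Commun. Math. Phys. 325 (2014) 333
\bibitem{BM} Bayati, M., Montanari, A.: The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory 57 (2011) 764
\bibitem{LW} Li, G., Wei, Y.: A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313
\bibitem{Han} Han, Q.: Entrywise dynamics and universality of general first order methods. arXiv:2406.19061
\bibitem{Newman} Newman, C.M.: Memory capacity in neural network models: rigorous lower bounds. Neural Networks 1 (1988) 223
\bibitem{VS} van Vreeswijk, C., Sompolinsky, H.: Chaotic balanced state in a model of cortical circuits. Neural Comput. 10 (1998) 1321
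\bibitem{McD} McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics. Cambridge University Press (1989) 148
\bibitem{BvH} Bandeira, A.S., van Handel, R.: Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab. 44 (2016) 2479
\bibitem{MS} Mingo, J.A., Speicher, R.: Free Probability and Random Matrices. Springer (2017)
\bibitem{Chat} Chatterjee, S.: A new method of normal approximation. Ann. Probab. 36 (2008) 1584
\bibitem{MeS} M\'ezard, M., Sakellariou, J.: Exact mean-field inference in asymmetric kinetic Ising systems. J. Stat. Mech. (2011) L07001
\end{thebibliography}

\end{document}
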